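\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{examp}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\subreg}{subreg}
\DeclareMathOperator{\hemreg}{hemreg}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\begin{center}
\vspace*{1.3cm}
\textbf{SARD TYPE THEOREMS FOR METRIC SUBREGULARITY.\\
APPLICATIONS TO VARIATIONAL SYSTEMS\\ AND VECTOR OPTIMIZATION}
\end{center}
\begin{center}
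Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We show that, outside a small set of right-hand sides, metric subregularity forces the solvability of all nearby problems. For a closed-graph multifunction between complete metric spaces, the first one separable, subregularity and metric regularity coincide outside a meager set of values, and so do their exact bounds. For $C^{1}$ systems on a separable Banach space, with values in $\R^{m}$ and a convex or polyhedral set-valued part, countably many Lipschitz hypersurfaces cover the exceptional set. Our main result concerns locally Lipschitz maps from a separable superreflexive space into $\R^{m}$: outside a $\sigma$-porous set of values, such a map is open at every point where it is subregular. On $\R^{n}$ the openness has a H\"older rate for almost every value. It has a linear rate, for all such maps and almost every value, if and only if $m\leq2$ or $n\leq m$.}

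\bigskip

\section{Introduction}

Apetrii, Durea and Strugariu \cite{ADS} separate the regularity properties of a multifunction at a point into two types. The first, represented by metric hemiregularity, says that the perturbed problems have solutions close to the reference one. The second, represented by metric subregularity, is an error bound for the reference problem and asserts nothing about the solvability of any other. Both follow from metric regularity around the point. Neither implies the other, and even together they do not imply metric regularity \cite[Example 2.3]{CFK}. For linear operators between Banach spaces the picture is simpler: as observed in \cite[Subsection 2.3]{ADS}, a surjective operator has all three properties, with the same exact bound. Thus a linear operator can be subregular without being regular only at values in a proper subspace. In this work we ask how much of this survives for nonlinear mappings: how large is the set of right-hand sides at which the second type of regularity can hold without the others?

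This is a question of Sard type. The known Sard theorems for metric regularity rely on high smoothness or on tameness of the data (see \cite{Ioffe}, \cite{DIL}). Some such assumption is needed. Whitney's $C^{1}$ function on the plane \cite{Whitney} and Kupka's $C^{\infty}$ function on Hilbert space \cite{Kupka} have an interval of critical values, and Kaufman's $C^{1}$ map of a cube onto a square \cite{Kaufman} has only critical points. We show that subregularity can take the place of smoothness and tameness. It is assumed only at the point under consideration, with no uniformity, and one exceptional set of values serves for all points.

Our results fall under three themes. The first compares subregularity with metric regularity. For closed-graph multifunctions on a separable complete metric space, the two properties and their exact bounds coincide outside a meager set of values (Theorem \ref{cat}). For $C^{1}$ systems with values in $\R^{m}$ and a convex or polyhedral set-valued part, they coincide outside countably many Lipschitz hypersurfaces (Theorem \ref{smooth}).

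The second theme, which is the main one, concerns Lipschitz data. Here metric regularity may fail everywhere while subregularity holds for almost every value, so the proper comparison is with the first type. We prove that a locally Lipschitz map from a separable superreflexive space into $\R^{m}$ is open at each of its subregular points whose value lies outside a $\sigma$-porous set. On $\R^{n}$ we obtain a H\"older rate for almost every value, and a linear rate if $m\leq2$ or $n\leq m$ (Theorem \ref{main}).

The third theme is the sharpness of these dimensions. For all $n>m\geq3$ we construct a Lipschitz map for which a set of values of positive measure is attained at points that are subregular but not hemiregular, even of any H\"older order above $3/(n-m+3)$ (Theorem \ref{counter}). This settles, in all finite dimensions, when the second type implies the first for almost every value. We do not determine the best H\"older order for $n>m\geq3$. Consequences for variational systems and for the solid vector optimization problem of \cite{ADS} close the paper.

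To our knowledge these conditional Sard theorems are new. Theorem \ref{cat} is a Baire category argument, in the spirit of the open mapping theorem and of Fort's theorem \cite{Fort}. The result closest to Theorem \ref{smooth} is that of Izmailov, Kurennoy and Solodov \cite{IKS}: a singular solution of a smooth equation with an error bound survives only perturbations tangent to the range of the derivative. For Lipschitz maps we use the affine approximation theorem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman \cite{BJLPS}, and we adapt two ideas from their study of Lipschitz quotients, the surjectivity of affine approximants and the lifting of curves. In our setting only the values in a given set can be lifted, and this set may be nowhere dense. The building block of the counterexample is a folded suspension of the Hopf map, inserted in a way that resembles Saeki's elimination of definite folds \cite{Saeki}. The nested placement of the blocks follows the pattern of \cite{Kaufman} and \cite{ABC}.

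\section{Preliminaries}

We write $B(x,r)$ and $D(x,r)$ for open and closed balls, and $|\cdot|$ for the Euclidean norm. The graph of $F:X\rightrightarrows Y$ is $\Gr F$, and $d(x,\emptyset)=\infty$. For a single-valued $f$ we omit the value $f(x)$ from the notation, and $\lip f(x)$ is the infimum of the Lipschitz constants of $f$ on neighborhoods of $x$. In the next two definitions $X,Y$ are metric spaces and $(\overline{x},\overline{y})\in\Gr F$.

\subsection{Around-point regularity}

\begin{df}
$F$ is metrically regular around $(\overline{x},\overline{y})$ if there is $L>0$ such that $d(x,F^{-1}(y))\leq Ld(y,F(x))$ for all $(x,y)$ near $(\overline{x},\overline{y})$. The infimum of such $L$ is $\reg F(\overline{x},\overline{y})$.
\end{df}

We need three known facts; see, in this order, \cite[Subsection 2.1]{ADS}, \cite[Theorem 5E.1]{DR} and \cite[Proposition 2.2]{CFK}.

\begin{pr}\label{known}
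(i) $\reg F(\overline{x},\overline{y})$ is the infimum of all $L$ such that $d(x,F^{-1}(y))\leq Ld(v,y)$ for $(x,v)\in\Gr F$ near $(\overline{x},\overline{y})$ and $y$ near $\overline{y}$.

(ii) If $X,Y$ are Banach spaces, $\Gr F$ is closed, $g(\overline{x})=0$ and $\lip g(\overline{x})=0$, then $\reg(F+g)(\overline{x},\overline{y})=\reg F(\overline{x},\overline{y})$.

(iii) If $X,Y$ are normed spaces, $\Gr F$ is convex and $D(\overline{y},\beta)\subset F(D(\overline{x},\alpha))$ with $\alpha,\beta>0$, then $\reg F(\overline{x},\overline{y})\leq\alpha/\beta$.
\end{pr}

\subsection{At-point regularity: types I and II}

\begin{df}
(i) $F$ is open at $(\overline{x},\overline{y})$ if $\overline{y}\in\inte F(U)$ for every neighborhood $U$ of $\overline{x}$.

(ii) $F$ is hemiregular of order $\gamma\in(0,1]$ at $(\overline{x},\overline{y})$ if there is $L>0$ such that $d(\overline{x},F^{-1}(y))\leq Ld(y,\overline{y})^{\gamma}$ for all $y$ near $\overline{y}$. For $\gamma=1$ we say that $F$ is hemiregular (type I), and the infimum of such $L$ is $\hemreg F(\overline{x},\overline{y})$.

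(iii) $F$ is subregular at $(\overline{x},\overline{y})$ (type II) if there is $L>0$ such that $d(x,F^{-1}(\overline{y}))\leq Ld(\overline{y},F(x))$ for all $x$ near $\overline{x}$. The infimum of such $L$ is $\subreg F(\overline{x},\overline{y})$.
\end{df}

Both exact bounds are at most $\reg F(\overline{x},\overline{y})$. For an open $U\subset X$ and $\kappa>0$ we put
\begin{equation}\label{A}
A(U,\kappa):=\{y\in Y\mid d(x,F^{-1}(y))\leq\kappa\,d(y,F(x))\text{ for all }x\in U\}.
\end{equation}
When $X$ is separable, we fix a countable base $\mathcal{U}$ of bounded open sets. If $\subreg F(\overline{x},\overline{y})<\kappa$, then $\overline{y}\in A(U,\kappa)$ for some $U\in\mathcal{U}$ containing $\overline{x}$. Hence countably many sets (\ref{A}) account for all subregular points.

\subsection{Small sets}

A set $A\subset\R^{m}$ is porous at $y$ if there are $c>0$ and arbitrarily small $r>0$ such that $B(y,r)\setminus A$ contains a ball of radius $cr$. It is porous if this holds at each of its points, and $\sigma$-porous if it is a countable union of porous sets. A $\sigma$-porous set is both meager and Lebesgue null (see \cite{Zaj}). We denote by $A^{\ast}$ the set of points of $A$ at which $A$ is not porous. Then $A\setminus A^{\ast}$ is porous, and
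\begin{equation}\label{nonporous}
d(y,A)=o(|y-\overline{y}|)\quad\text{as }y\rightarrow\overline{y},\text{ for every }\overline{y}\in A^{\ast}.
\end{equation}

A Lipschitz hypersurface is the graph of a real Lipschitz function over a hyperplane (a point, if $m=1$). The contingent cone $T(A,y)$ consists of the limits of vectors $w_{k}$ with $y+t_{k}w_{k}\in A$ and $t_{k}\downarrow0$. The next lemma is classical \cite[Chapter IX]{Saks}.

\begin{lm}\label{cont}
For any $A\subset\R^{m}$, countably many Lipschitz hypersurfaces cover the set $\{y\in A\mid T(A,y)\neq\R^{m}\}$.
\end{lm}

\noindent\textbf{Proof.} For such a point $y$ there are $j\in\mathbb{N}$ and an open circular cone $C$, from a fixed countable family, with $A\cap(y+C)\cap B(y,1/j)=\emptyset$. Two points $y,y'$ with the same $(C,j)$ and $|y-y'|<1/j$ satisfy $y-y'\notin C\cup(-C)$. So any set of them of diameter less than $1/j$ lies on a Lipschitz graph over the hyperplane orthogonal to the axis of $C$.\hfill$\square$

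\section{Main results}

The section has four parts:
\begin{itemize}
\item we first compare subregularity with around-point regularity;
\item we then pass from type II to type I for Lipschitz maps;
\item next we show that the linear rate fails whenever $n>m\geq3$;
\item finally we transfer the positive results to variational systems.
\end{itemize}

\subsection{From type II to around-point regularity}

\begin{thm}\label{cat}
Let $X,Y$ be complete metric spaces, with $X$ separable, and let $F:X\rightrightarrows Y$ have closed graph. There is a meager set $N\subset Y$ such that
\begin{equation}\label{equal}
\subreg F(\overline{x},\overline{y})=\reg F(\overline{x},\overline{y})\quad\text{for all }(\overline{x},\overline{y})\in\Gr F\text{ with }\overline{y}\notin N.
\end{equation}
In particular, at these points subregularity implies metric regularity.
\end{thm}

\noindent\textbf{Proof.} Let $N$ be the union of the nowhere dense sets $A\setminus\inte\cl A$, where $A=A(U,\kappa)$, $U\in\mathcal{U}$ and $\kappa$ is rational. Take $\overline{y}\notin N$, a rational $\kappa>\subreg F(\overline{x},\overline{y})$, and $U\ni\overline{x}$ with $\overline{y}\in A:=A(U,\kappa)$. Choose $r>0$ such that $B(\overline{y},r)\subset\cl A$ and $B(\overline{x},(2\kappa+2)r)\subset U$.

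Let $(x_{0},y_{0})\in\Gr F$ with $x_{0}\in B(\overline{x},r)$ and $y_{0}\in B(\overline{y},r)$. Let $y\in B(\overline{y},r)$ and $0<\eps<r/(\kappa+1)$. Pick $y_{k}\in A$, $k\geq1$, converging to $y$, with $\sum_{k\geq1}d(y_{k-1},y_{k})<d(y_{0},y)+\eps$. By (\ref{A}) we find successively $x_{k}\in F^{-1}(y_{k})$ with
\[
d(x_{k-1},x_{k})\leq\kappa\,d(y_{k-1},y_{k})+2^{-k}\eps.
\]
The sum of these bounds is less than $(2\kappa+1)r$, so the points stay in $U$ and converge. Their limit belongs to $F^{-1}(y)$. Letting $\eps\rightarrow0$ gives $d(x_{0},F^{-1}(y))\leq\kappa\,d(y_{0},y)$. Thus $\reg F(\overline{x},\overline{y})\leq\kappa$ by Proposition \ref{known} (i).\hfill$\square$

\bigskip

For the usual smooth systems the exceptional set is much smaller. By a polyhedron we mean a finite intersection of closed half-spaces. The theorem covers conic constraints as well as complementarity and disjunctive ones.

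\begin{thm}\label{smooth}
Let $X$ be a separable Banach space and $F=f+G$, where $f:X\rightarrow\R^{m}$ is $C^{1}$ and the graph of $G:X\rightrightarrows\R^{m}$ is either closed and convex or a finite union of polyhedra. Then (\ref{equal}) holds with a set $N$ covered by countably many Lipschitz hypersurfaces.
\end{thm}

\noindent\textbf{Proof.} Let $N$ be the union of the sets in Lemma \ref{cont} for $A=A(U,\kappa)$, with $U\in\mathcal{U}$ and $\kappa$ rational. Take $\overline{y}\notin N$, a rational $\kappa>\subreg F(\overline{x},\overline{y})$, and $U\ni\overline{x}$ with $\overline{y}\in A:=A(U,\kappa)$. We may suppose that $\overline{x}=0$, $\overline{y}=0$ and $f(0)=0$. Put $L(u):=f'(0)u+G(u)$ and $\Gamma:=\Gr L$. By Proposition \ref{known} (ii) it suffices to prove that $\reg L(0,0)\leq\kappa$.

Suppose that $t(u,v)\in\Gamma$ for all small $t>0$, and let $w\in\R^{m}$, $\eps>0$. We claim that there are arbitrarily small $t>0$ and pairs $(u',w')$ with
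\begin{equation}\label{approx}
t(u',w')\in\Gamma,\qquad\Vert u'-u\Vert\leq\kappa|w-v|+\eps,\qquad|w'-w|\leq\eps.
\end{equation}
Indeed, there are $t_{k}\downarrow0$ and $w_{k}\rightarrow w$ with $t_{k}w_{k}\in A$. Since $t_{k}v+o(t_{k})\in F(t_{k}u)$, we get $u_{k}$ with $t_{k}w_{k}\in F(t_{k}u_{k})$ and $\Vert u_{k}-u\Vert\leq\kappa|w-v|+o(1)$. The $u_{k}$ are bounded, so $t_{k}w_{k}+o(t_{k})\in L(t_{k}u_{k})$. This proves the claim.

In the polyhedral case $\Gamma$ coincides near the origin with a closed cone $\Gamma_{0}$. Starting from $(u,v)\in\Gamma_{0}$, apply (\ref{approx}) repeatedly, with the same $w$ and errors $2^{-k}\eps$. The pairs obtained converge to some $(u',w)\in\Gamma_{0}$ with $\Vert u'-u\Vert\leq\kappa|w-v|+(\kappa+1)\eps$. Proposition \ref{known} (i) gives the conclusion.

In the convex case apply (\ref{approx}) to $(u,v)=(0,0)$ and to each $w$ in a finite $\eps$-net of the unit sphere. By convexity one $t$ serves for all of them. The convex hull of the resulting vectors $w'$ has support function at least $1-2\eps$ on the unit sphere. Hence $D(0,(1-2\eps)t)\subset L(D(0,(\kappa+\eps)t))$, and we use Proposition \ref{known} (iii).\hfill$\square$

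\bigskip

The inclusion of a hyperplane in $\R^{m}$ shows that hypersurfaces do occur. The following examples mark the limits of the two theorems.

\begin{examp}\label{ex}
1. Type I does not imply type II for most values. Define a closed-graph $F:\R\rightrightarrows\R$ by $F(0):=\R$, $F(1/k):=k^{-2}\mathbb{Z}$ for integers $k\geq1$, and $F(x):=\emptyset$ otherwise. It is hemiregular at every $(0,y)$. For irrational $y$ it is not subregular there, since $F^{-1}(y)=\{0\}$ and $d(y,F(1/k))\leq k^{-2}$.

2. Let $K\subset\R$ be compact, nowhere dense and of positive measure. The constant multifunction $F(x):=K$ is subregular at every point of its graph and open at none.

3. Let $E\subset\R$ be measurable, with $E$ and its complement meeting every interval in positive measure, and let $f(x):=\int_{0}^{x}(2\cdot1_{E}-1)$. This Lipschitz function has a dense set of local extrema, so it is nowhere metrically regular. Since $|f'|=1$ almost everywhere, for almost every $y$ it is subregular at all points of $f^{-1}(y)$.
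\end{examp}

\subsection{From type II to type I}

In view of Example \ref{ex}, a theorem for almost every value needs some assumption on the graph, and for Lipschitz maps it cannot assert metric regularity. We allow a convex domain $\Omega$, regarded as a metric space, and write $B_{\Omega}(x,r):=\Omega\cap B(x,r)$.

\begin{thm}\label{main}
Let $X$ be a separable superreflexive Banach space, $\Omega\subset X$ a closed convex set with nonempty interior, and $f:\Omega\rightarrow\R^{m}$ a locally Lipschitz map. There are a $\sigma$-porous set $N\subset\R^{m}$ and a Lebesgue null set $N'\subset\R^{m}$ such that the following hold at every point $\overline{x}$ where $f$ is subregular.

(i) If $f(\overline{x})\notin N$, then $f$ is open at $\overline{x}$.

(ii) If $X=\R^{n}$ and $f(\overline{x})\notin N'$, then $f$ is hemiregular of some order $\gamma>0$ at $\overline{x}$. When $\Omega=\R^{n}$, one can take $\gamma$ depending only on $n$, $m$ and an upper bound for $\lip f(\overline{x})\cdot\subreg f(\overline{x})$.

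(iii) If $X=\R^{n}$, $m\leq2$ and $f(\overline{x})\notin N$, then $f$ is hemiregular at $\overline{x}$ and $\hemreg f(\overline{x})\leq\subreg f(\overline{x})$.

(iv) If $X=\R^{n}$, $n\leq m$ and $f(\overline{x})\notin N'$, then $f$ is hemiregular at $\overline{x}$.
\end{thm}

Item (iv) is classical and is included for completeness. For the other items we need the following result and two lemmas.

\begin{thm}\label{uaap}
(\cite[Theorem 2.7]{BJLPS}) Let $X$ be superreflexive, $m\in\mathbb{N}$ and $\eps>0$. There is $c_{\eps}\in(0,1)$ such that for every $1$-Lipschitz map $f$ from a ball $B(a,r)\subset X$ into $\R^{m}$ there are a ball $B(b,t)\subset B(a,r)$, with $t\geq c_{\eps}r$, and an affine map $T$ with $|f-T|\leq\eps t$ on $B(b,t)$.
\end{thm}

In both lemmas $f$ is as in Theorem \ref{main} and is $1$-Lipschitz on a relatively open set $U\subset\Omega$. We take $\kappa\geq1$ and $A:=A(U,\kappa)$. The first lemma says that if $A$ is dense enough at a given scale, then some ball of comparable size is covered completely.

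\begin{lm}\label{ball}
There is $c_{0}\in(0,1)$, depending only on $X,m,\kappa$, with the following property. If the ball $B(a,r)$ of $X$ lies in $U$ and $d(y,A)<c_{0}r$ for all $y\in B(f(a),2r)$, then $f(B(a,r))$ contains an open ball of radius $c_{0}r$.
\end{lm}

\noindent\textbf{Proof.} Apply Theorem \ref{uaap} with $\eps:=1/(32\kappa)$. Put $c_{0}:=c_{\eps}/(32\kappa)$, $\sigma:=t/(4\kappa)$ and $\Delta:=D(f(b),\sigma)$. Then $c_{0}r\leq\sigma/8$ and $\Delta\subset B(f(a),2r)$. So $\Delta$ is covered by finitely many balls $B(y_{i},\sigma/8)$ with $y_{i}\in A$, each of which meets $\Delta$. By (\ref{A}) there are $x_{i}\in f^{-1}(y_{i})$ with $\Vert x_{i}-b\Vert<2\kappa\sigma=t/2$.

Let $(\lambda_{i})$ be a continuous partition of unity on $\Delta$ subordinate to this cover, and set $s(y):=\sum\lambda_{i}(y)x_{i}\in B(b,t)$. Since $T$ is affine,
\[
\Big|f(s(y))-\sum\lambda_{i}(y)y_{i}\Big|\leq2\eps t=\sigma/4,
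\]
whence $|f(s(y))-y|<\sigma/2$ on $\Delta$. For $v\in B(f(b),\sigma/2)$, the continuous map $y\mapsto v+y-f(s(y))$ sends $\Delta$ into itself. By Brouwer's theorem it has a fixed point $y$, and $f(s(y))=v$.\hfill$\square$

\bigskip

Lemma \ref{ball} does not say where the covered ball lies. In the plane one can cover a prescribed point. The reason is that winding many times around a small circle is cheap, and around an omitted value it would produce too many separated points.

\begin{lm}\label{wind}
Let $X=\R^{n}$ and $m=2$. There is $\delta\in(0,1)$, depending only on $n,\kappa$, with the following property. If $x_{0}\in\Omega$, $B_{\Omega}(x_{0},27\kappa\rho)\subset U$, $|f(x_{0})-y_{0}|\leq\delta\rho$ and $d(y,A)<\delta\rho$ for all $y\in D(y_{0},\rho)$, then $y_{0}\in f(B_{\Omega}(x_{0},27\kappa\rho))$.
\end{lm}

\noindent\textbf{Proof.} Fix an integer $J>(216\kappa+1)^{n}$ and put $\sigma:=1/J$, $\delta:=\sigma/(12\kappa)$. Identify $\R^{2}$ with $\mathbb{C}$. After a translation and a dilation of both spaces, $y_{0}=0$ and $\rho=1$. Suppose that $f$ does not vanish on the convex set $W:=B_{\Omega}(x_{0},27\kappa)$. Then $f=|f|e^{i\theta}$ on $W$ with a continuous real $\theta$. Looking at $f$ on the segment $[x,x']$ we see that
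\begin{equation}\label{arg}
x,x'\in W,\quad|x-x'|\leq|f(x)|/2\quad\Longrightarrow\quad|\theta(x)-\theta(x')|\leq\pi/6.
\end{equation}

For $1\leq j\leq J$ consider the path which starts at $\sigma$, runs $j$ times counterclockwise around the circle $|y|=\sigma$, and then follows the real axis to $1$. Its length is at most $2\pi+1$. Divide it by points $v_{0}=\sigma,\ldots,v_{K}=1$ into $K\leq8/\delta$ arcs of length at most $\delta$, and pick $a_{k}\in A$ with $|a_{k}-v_{k}|<\delta$. The fibers of $f$ are closed, so (\ref{A}) gives successively points $u_{k}\in f^{-1}(a_{k})$ with
\[
|u_{0}-x_{0}|\leq\kappa(\sigma+2\delta)\leq2\kappa,\qquad|u_{k+1}-u_{k}|\leq3\kappa\delta=\sigma/4.
\]
They stay within $26\kappa$ of $x_{0}$, hence in $W$. We use the same $a_{0}$ and $u_{0}$ for all $j$.

Let $\beta_{k}$ be the argument of $v_{k}$, continued along the path from $\beta_{0}=0$ to $\beta_{K}=2\pi j$. Since $|a_{k}-v_{k}|<|v_{k}|/2$, the number $\theta(u_{k})-\beta_{k}$ is within $\pi/6$ of a multiple of $2\pi$. By (\ref{arg}) and $|a_{k}|\geq\sigma/2$, it changes by at most $\pi/3$ at each step. So the multiple depends neither on $k$ nor on $j$, and we may take it to be zero.

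The endpoint $z_{j}:=u_{K}$ therefore satisfies $|\theta(z_{j})-2\pi j|\leq\pi/6$ and $|f(z_{j})|\geq1/2$. By (\ref{arg}), the points $z_{1},\ldots,z_{J}$ are more than $1/4$ apart. The balls $B(z_{j},1/8)$ are disjoint and lie in $B(x_{0},27\kappa+1/8)$. Comparing volumes gives $J\leq(216\kappa+1)^{n}$, a contradiction.\hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{main}.} Consider the countably many triples $(U,\ell,\kappa)$, where $U\in\mathcal{U}$, $\ell>0$ is a rational Lipschitz constant of $f$ on $U$, and $\kappa\geq1$ is an integer. If $f$ is subregular at $\overline{x}$, then $\overline{x}\in U$ and $f(\overline{x})\in A(U,\kappa/\ell)$ for some triple. We can choose it with $\kappa$ equal to any integer above $\lip f(\overline{x})\cdot\subreg f(\overline{x})$, or with $\kappa/\ell$ arbitrarily close to $\subreg f(\overline{x})$. It is enough to construct exceptional sets for one triple and then take unions. Dividing $f$ by $\ell$, we suppose that $\ell=1$ and put $A:=A(U,\kappa)$. We include $A\setminus A^{\ast}$ in both $N$ and $N'$.

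There is $\vartheta\in(0,1]$ such that $B_{\Omega}(x,\rho)$ contains a ball of $X$ of radius $\vartheta\rho$ whenever $x\in U$ and $\rho\leq1$. To see this, contract a fixed ball contained in $\Omega$ towards $x$. If $\Omega=X$, take $\vartheta=1$. Put $c:=c_{0}\vartheta$ and
\[
A_{j}:=\{y\in A\mid d(y',A)<c\rho\text{ whenever }0<\rho\leq1/j,\ y'\in B(y,3\rho)\}.
\]
By (\ref{nonporous}), $A^{\ast}\subset\bigcup_{j}A_{j}$. Lemma \ref{ball} yields the following statement:
\begin{equation}\label{star}
\begin{gathered}
\text{if }f(x)\in A_{j},\ \rho\leq1/j\text{ and }B_{\Omega}(x,\rho)\subset U,\text{ then}\\
B(y',c\rho)\subset f(B_{\Omega}(x,\rho))\subset B(f(x),\rho)\text{ for some }y'.
\end{gathered}
\end{equation}

(i) For $V\in\mathcal{U}$ with $V\subset U$, let $N_{V}:=(A^{\ast}\cap f(V))\setminus\inte f(V)$. If $y=f(x)\in N_{V}$ with $x\in V$, then for all small $\rho$ the ball given by (\ref{star}) lies in $\inte f(V)$, so it misses $N_{V}$. Thus $N_{V}$ is porous. Include all these sets in $N$. If $\overline{x}\in U$ and $f(\overline{x})\in A\setminus N$, then $f(\overline{x})\in\inte f(V)$ for every such $V$ containing $\overline{x}$.

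(ii) Fix $j$. For $z\in U$ and $0<r<R\leq1/j$ with $B_{\Omega}(z,2R)\subset U$, let
\[
E=E(z,R,r):=\{y\in A_{j}\cap f(B_{\Omega}(z,R))\mid B(y,r)\not\subset f(B_{\Omega}(z,2R))\}.
\]
If $y\in E$ and $2r/c\leq\rho\leq R$, then (\ref{star}) gives a ball $B(y',c\rho)$ inside $B(y,\rho)\cap f(B_{\Omega}(z,2R))$. The concentric ball $B(y',c\rho/2)$ misses $E$.

Fix an odd integer $K>8\sqrt{m}/c$, and divide a cube of side $\sigma\in[8r/c,4R]$ into $K^{m}$ equal cubes. At least one of them misses $E$. Indeed, if the central one contains a point $y\in E$, then $B(y,\sigma/4)$ lies in the large cube and contains a ball of radius $c\sigma/8$ missing $E$; this ball contains a small cube. Start from a cube of side $2R$ containing $E$ and subdivide as long as the side is at least $8r/c$. We find that the outer measure of $E$ is at most
\[
(2R)^{m}\Big(\frac{4r}{cR}\Big)^{\eta},\qquad\eta:=-\log_{K}(1-K^{-m})>0.
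\]

Put $p:=1+n/\eta$, $R_{i}:=2^{-i}$ and $r_{i}:=R_{i}^{p}$. For large $i$, cover $U$ by $O(R_{i}^{-n})$ balls $B(z,R_{i})$ centered in $U$. Let $E_{i}$ be the union of the sets $E(z,R_{i},r_{i})$ over those centers with $B_{\Omega}(z,2R_{i})\subset U$. Its outer measure is $O(R_{i}^{m})$. Hence the set of points lying in infinitely many $E_{i}$ is null, and we include it in $N'$, for every $j$.

Let $\overline{x}\in U$ and $\overline{y}:=f(\overline{x})\in A_{j}\setminus N'$. For every large $i$ there is a center $z$ with $|z-\overline{x}|<R_{i}$ and $B_{\Omega}(z,2R_{i})\subset U$, and therefore
\[
B(\overline{y},r_{i})\subset f(B_{\Omega}(z,2R_{i}))\subset f(B_{\Omega}(\overline{x},3R_{i})).
\]
So $d(\overline{x},f^{-1}(y))\leq6|y-\overline{y}|^{1/p}$ for $y$ near $\overline{y}$. If $\Omega=\R^{n}$, then $p$ depends only on $n,m,\kappa$.

(iii) Let $\overline{x}\in U$, $\overline{y}:=f(\overline{x})\in A^{\ast}$ and $\eps\in(0,1)$. Take $y$ with $r:=|y-\overline{y}|$ small and positive. If $m=1$, by (\ref{nonporous}) there is $a\in A$ such that $y$ lies between $\overline{y}$ and $a$, and $|a-\overline{y}|\leq(1+\eps)r$. The value $a$ is attained at a point within $\kappa(1+\eps)r$ of $\overline{x}$, and $y$ is attained on the segment joining this point to $\overline{x}$.

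If $m=2$, put $\rho:=\eps r$ and take $\delta$ from Lemma \ref{wind}. By (\ref{nonporous}), for small $r$ every point of $D(y,\rho)$ is at distance less than $\delta\rho$ from $A$. Choose $a\in A$ with $|a-y|<\delta\rho$, and $x_{0}\in f^{-1}(a)$ with $|x_{0}-\overline{x}|\leq\kappa(r+\rho)$. The lemma gives $d(\overline{x},f^{-1}(y))\leq\kappa(1+28\eps)r$. In both cases $\hemreg f(\overline{x})\leq\kappa$, which reads $\hemreg f(\overline{x})\leq\kappa/\ell$ for the original map.

(iv) If $n<m$, the range of $f$ is null. If $n=m$, by Rademacher's theorem and the area formula, for almost every $y$ all points of $f^{-1}(y)$ are interior to $\Omega$ and $f$ has an invertible derivative at them. At such points hemiregularity follows from Brouwer's theorem.\hfill$\square$

\begin{rmk}
Item (i) fails for $X=\ell_{1}$. Remove from a closed disc a sequence of open discs with disjoint closures inside it, with dense union and small total area. The remaining compact set $K$ has positive area and empty interior. Replacing chords by arcs shows that its length metric is at most $\pi/2$ times the Euclidean one. By \cite{JLPS}, every separable complete geodesic space is a Lipschitz quotient of $\ell_{1}$. So there are a Lipschitz surjection $f:\ell_{1}\rightarrow K$ and $c>0$ with $K\cap B(f(x),cr)\subset f(B(x,r))$ for all $x,r$. As a map into $\R^{2}$, $f$ is subregular everywhere and open nowhere.
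\end{rmk}

\subsection{Failure of the linear rate}

\begin{thm}\label{counter}
Let $n>m\geq3$. There are a Lipschitz map $f:\R^{n}\rightarrow\R^{m}$, a constant $M$ and a set $S\subset\R^{m}$ of positive measure such that, for every $y\in S$:

(i) $d(x,f^{-1}(y))\leq M|f(x)-y|$ for all $x\in\R^{n}$;

(ii) at some point of $f^{-1}(y)$, $f$ is not hemiregular of any order $\gamma>3/(n-m+3)$.
\end{thm}

Together with Theorem \ref{main} this gives the complete list of dimensions.

\begin{cor}
The following are equivalent for positive integers $n,m$:

(i) for every locally Lipschitz $f:\R^{n}\rightarrow\R^{m}$ and almost every $y$, $f$ is hemiregular at each point of $f^{-1}(y)$ where it is subregular;

(ii) $m\leq2$ or $n\leq m$.
\end{cor}

We denote by $\Pi$ the projection onto the first three coordinates. We use a simple case of Ursescu's inherited openness \cite{Urs}: if $g:\R^{n}\rightarrow\R^{3}$ is continuous and $\hemreg g(x)<\kappa$ for all $x$, then
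\begin{equation}\label{global}
d(x,g^{-1}(y))\leq\kappa|g(x)-y|\quad\text{for all }x,y.
\end{equation}
Indeed, a minimizer $x'$ of $\k'\mapsto\kappa|g(x')-y|+|x'-x|$ satisfies $g(x')=y$, since otherwise moving the value slightly towards $y$ would decrease the function. We also use a standard consequence of the disc theorem \cite[Chapter 8]{Hirsch}:

\medskip
\noindent(D) \emph{An orientation-preserving smooth local diffeomorphism of $\R^{n}$ fixing a point agrees near that point with a global diffeomorphism which is the identity outside a prescribed neighborhood of it.}
\medskip

The first lemma provides a metrically regular map with an isolated solution lying on a mirror. Such a solution can be destroyed by an arbitrarily small change.

\begin{lm}\label{block}
There is a Lipschitz map $g:\R^{4}\rightarrow\R^{3}$ with $\sup_{x}\hemreg g(x)<\infty$, equal to $\Pi$ outside a bounded set, and equal to $g(0)+h$ near $0$. Here $h:\R^{4}\rightarrow\R^{3}$ is Lipschitz, positively homogeneous and even in the last coordinate, vanishes only at $0$, and is a smooth submersion near some unit vector.
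\end{lm}

\noindent\textbf{Proof.} \emph{Step 1: auxiliary functions.} Identify $\R^{3}$ with $\mathbb{C}\times\R$ and write points of $\R^{4}$ as $(\rho\omega,t)$, where $\rho\geq0$, $\omega=(e^{i\alpha}\cos\psi,\sin\psi)$ and $|\psi|\leq\pi/2$. For $\rho\geq5$ put
\begin{gather*}
s:=\pi/2-|\psi|,\qquad p:=\rho-10,\qquad w:=p+i\big(|t|-(s-|p|)_{+}\big),\\
\nu:=2|\re w|+|\im w|,\qquad a:=\min\{\rho,\nu\}.
\end{gather*}
If $\nu\leq5$, then $a=\nu$. If $\im w<0$, then $\nu\leq2s<4$. So for $\nu\geq4$ we can take $\arg w\in[0,\pi]$, and we define
\[
\chi:=w/|w|\quad(0<\nu\leq4),\qquad\chi:=\exp\big(i(5-\nu)_{+}\arg w\big)\quad(\nu\geq4).
\]
These functions do not depend on $\alpha$. Throughout the proof $C$ denotes absolute constants. The local Lipschitz constant of $\chi$ is at most $C/\nu\leq C/a$.

For fixed $\psi$, every $w$ with $\nu\leq s$ is attained, at $\rho=10+\re w$ and $|t|=\im w+(s-|\re w|)_{+}$. We also need the following property.

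\medskip
\noindent(P) \emph{Starting from a point with $\rho\geq6$ and keeping $\psi$ fixed, any value $a'\geq0$ with $\eps:=|a'-a|\leq1$ is attained by moving $(\rho,t)$ at most $5\eps$.}
\medskip

By continuity it suffices to change $a$ by at least $\eps$ in the required direction. Note that $\nu$ increases with $|p|$ at a rate between $1$ and $3$. To lower $a$ when $a=\rho$, decrease $\rho$. To lower it when $a=\nu$, move $p$ towards $0$ and then $|t|$ towards $s$. To raise it when $\nu<4$, increase $|p|$ by $\eps$; here $\rho$ stays above $7$. To raise it when $\nu\geq4$, so that $\im w\geq0$, increase $|t|$ by $4\eps$ and then $\rho$ by $\eps$. This raises both $\nu$ and $\rho$ by at least $\eps$.

\emph{Step 2: the map.} We define a homeomorphism $\Psi=(\Psi_{1},\Psi_{2})$ from the half-strip $[0,\infty)\times[-\pi/2,\pi/2]$ onto the half-plane $[0,\infty)\times\R$. If $a\geq1$ or $\psi=0$, put $\Psi(a,\psi):=(a\cos\psi,a\sin\psi)$. Put $\Psi(0,\pi/2):=(0,1/2)$, and extend $\Psi$ affinely along the segments which join $(0,\pi/2)$ to the sides $a=1$ and $\psi=0$ of the rectangle $[0,1]\times[0,\pi/2]$. This maps the rectangle onto a quarter disc. Extend to $\psi<0$ by reflection. The segments and their images are transversal to the curves on which they end, so $\Psi$ is bi-Lipschitz on bounded sets. It maps boundary onto boundary, whence
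\begin{equation}\label{psi}
C^{-1}\min\{a,s\}\leq\Psi_{1}(a,\psi)\leq C\min\{a,s\}\qquad(a\leq30).
\end{equation}

Let $g:=\Pi$ for $\rho\leq6$, and
\[
g(\rho\omega,t):=\big(\Psi_{1}(a,\psi)\,\chi e^{i\alpha},\ \Psi_{2}(a,\psi)\big)\qquad\text{for }\rho\geq5,
\]
the first component being $0$ where $a=0$ or $s=0$. Outside $Z:=\{6\leq\rho\leq20,\ |t|\leq22\}$ we have $a=\rho$ and $\chi=1$. So the two definitions agree, and $g=\Pi$ off $Z$. The local Lipschitz constants of $\chi$ and $e^{i\alpha}$ are at most $C/a$ and $C/s$. By (\ref{psi}), $g$ is Lipschitz.

\emph{Step 3: hemiregularity.} Fix $x\in Z$ and write $g(x)=(re^{i\beta},z)$ with $r=\Psi_{1}(a,\psi)$. Let $y'=(r'e^{i\beta'},z')$, $r'\geq0$, be at a distance $\eps$ from $g(x)$ which is small in terms of $x$. Put $(a',\psi'):=\Psi^{-1}(r',z')$ and $s':=\pi/2-|\psi'|$. Then
\[
|a'-a|+|\psi'-\psi|\leq C\eps,\qquad r|e^{i\beta'}-e^{i\beta}|\leq2\eps.
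\]
We find a preimage of $y'$ with latitude $\psi'$ within $C\eps$ of $x$.

Suppose that $a>0$ and $a\geq s$. Then $s\leq Cr$ by (\ref{psi}). By (P), applied at latitude $\psi'$, the value $a'$ is attained at some $(\rho',t')$ within $C\eps$ of $(\rho,t)$. There $|\chi'-\chi|\leq C\eps/a$. Choose $e^{i\alpha'}:=e^{i\beta'}/\chi'$. The new point is mapped to $y'$, and
\[
|\omega'-\omega|\leq|\psi'-\psi|+s\big(|e^{i\beta'}-e^{i\beta}|+|\chi'-\chi|\big)\leq C\eps.
\]

Suppose that $a<s$. Then $a=\nu\leq Cr$ and $a'<s'$. Keep $\alpha$, and let $w'$ be the nonnegative multiple of $e^{i(\beta'-\alpha)}$ for which $\nu=a'$. Then
\[
|w'-w|\leq C\big(|a'-a|+a|e^{i\beta'}-e^{i\beta}|\big)\leq C\eps.
\]
By the formulas of Step 1, $w'$ is attained at latitude $\psi'$ within $C\eps$ of $x$, and this point is mapped to $y'$.

Finally, if $a=s=0$, take $\rho':=10$, $t':=a'+s'$ and $\alpha':=\beta'-\pi/2$, so that $w'=ia'$. This point is mapped to $y'$ and lies within $C(a'+s')\leq C\eps$ of $x$. Thus $\hemreg g(x)\leq C$ everywhere.

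\emph{Step 4: the singular point.} Let $P$ be the point $\rho=10$, $\psi=\pi/2$, $t=0$. The functions $u=(p,se^{i\alpha},t)$ are smooth coordinates centered at $P$. Near $P$, in these coordinates, $w$, $a$ and $s$ are positively homogeneous of degree one, while $\chi$ and $e^{i\alpha}$ have degree zero. Moreover $\Psi-(0,1/2)$ is positively homogeneous in $(a,s)$. Hence $g=g(P)+h(u)$, with $h$ Lipschitz, positively homogeneous and even in $t$. The equality $h(u)=0$ forces $a=s=0$, that is, $u=0$. The map $h$ is smooth on a nonempty open cone, and by Step 3 it is a submersion there.

Replacing $t$ by $-t$ if needed, we may assume that the coordinates preserve orientation. By (D), after composing $g$ with a compactly supported diffeomorphism we have $g(P+u)=g(P)+h(u)$ for small $u$. The map $u\mapsto g(P+u)-\Pi(P)$ has all the stated properties.\hfill$\square$

\bigskip

Next we remove the singular value from the local image, and we place close to the singular point a ball on which the construction can be repeated.

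\begin{lm}\label{gadget}
Let $n\geq4$. There are constants $L,\kappa>1$ and $r_{0},q\in(0,1/2)$, a unit vector $x_{0}\in\R^{n}$, and $b,e\in\R^{3}$ with $|e|>(L+1)q$, such that for all $0<\tau<r_{0}/8$ and $0<\delta<\tau/4$ there exist $L$-Lipschitz maps $g_{\tau},g_{\tau,\delta}:\R^{n}\rightarrow\R^{3}$ with these properties:

(i) both equal $\Pi$ outside $B(0,1/2)$, and both equal $b+\tau e+\Pi(x-\tau x_{0})$ on $B(\tau x_{0},q\tau)$;

(ii) $\hemreg g_{\tau}(x)<\kappa$ for all $x$;

(iii) $g_{\tau,\delta}$ does not take the value $b$ on $B(0,r_{0}/2)$;

(iv) wherever the two maps differ, both take values in $D(b,L\delta)$.
\end{lm}

\noindent\textbf{Proof.} Write $x=(u,z)\in\R^{4}\times\R^{n-4}$ and $\lambda(z):=\min\{1,(2-|z|)_{+}\}$. With $g,h$ from Lemma \ref{block}, consider the map equal to $\lambda(z)g(u/\lambda(z))$ if $\lambda(z)>0$, and to $\Pi(u)$ otherwise. It is Lipschitz because $g-\Pi$ is Lipschitz with compact support. Varying $u$ alone shows that its hemiregularity bounds are uniformly bounded. Dilating both spaces by one factor, we obtain a map $\widetilde{g}$ with the same properties, equal to $\Pi$ outside $B(0,1/2)$ and to $b+h(u)$ on a ball $B(0,r_{0})$.

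Regard $h$ as a function on $\R^{n}$. It is a submersion near a unit vector $x_{0}=(u_{0},0)$, and $e:=h(x_{0})\neq0$. By the submersion theorem and (D), there is a diffeomorphism $\Theta$, equal to the identity outside $B(x_{0},1/2)$, such that $h(\Theta(x))=e+\Pi(x-x_{0})$ on a ball $B(x_{0},q)$. (The orientation can be adjusted by reversing a coordinate along the fibers.) Put $g_{\tau}(x):=\widetilde{g}(\tau\Theta(x/\tau))$. Its Lipschitz and hemiregularity constants are bounded independently of $\tau$.

Write $u=(u',t)\in\R^{3}\times\R$ and $\mu:=\min\{\delta-|u'|,\,r_{0}/2-|z|\}$. On the open set $W:=\{|t|<\mu\}$ put $g_{\tau,\delta}(x):=b+h(u',\mu)$, and elsewhere put $g_{\tau,\delta}:=g_{\tau}$. The closure of $W$ lies in $B(0,r_{0})$ and misses $B(\tau x_{0},\tau/2)$. Since $h$ is even in $t$, the two formulas agree on the boundary of $W$. This gives a uniform Lipschitz constant $L$. On $W$ both $|u|$ and $|(u',\mu)|$ are at most $\delta$, so (iv) holds. Item (iii) holds because $\mu>0$ on $W$, and $W$ contains all points of $B(0,r_{0}/2)$ with $u=0$. Finally, decrease $q$ so that $(L+1)q<|e|$.\hfill$\square$

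\bigskip

\noindent\textbf{Proof of Theorem \ref{counter}.} It suffices to treat $m=3$ and $n\geq4$. The general case follows by taking the product of the example on $\R^{n-m+3}$ with the identity of $\R^{m-3}$.

\emph{Step 1: the induction.} We construct maps $f_{j},\widetilde{f}_{j}$ and finite families $\mathcal{Q}_{j}$ of disjoint balls $Q=B(x_{Q},\rho_{j})$, such that both maps equal $y_{Q}+\Pi(x-x_{Q})$ on $Q$. To $Q$ we attach the cube $I_{Q}:=y_{Q}+[-\rho_{j}/8,\rho_{j}/8]^{3}$. We start with $f_{0}=\widetilde{f}_{0}=\Pi$, $\mathcal{Q}_{0}=\{B(0,1)\}$ and $I:=[-1/8,1/8]^{3}$.

Given stage $j-1$, write $\rho:=\rho_{j-1}$, choose a small $\tau$, and put
\[
\sigma:=c_{1}\rho\,\tau^{3/(n-3)},\qquad\rho_{j}:=q\tau\sigma,\qquad K:=\lceil12/(q\tau)\rceil.
\]
The constant $c_{1}=c_{1}(n,q)>0$ is so small that $D(0,\rho/4)\subset\R^{n-3}$ contains $K^{3}$ points at mutual distances at least $3\sigma$. Label these points by $(\mathbb{Z}/K\mathbb{Z})^{3}$.

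Fix $Q\in\mathcal{Q}_{j-1}$. Consider the points $y=y_{Q}+\rho_{j}k/4$, $k\in\mathbb{Z}^{3}$, for which the cube $y+[-\rho_{j}/8,\rho_{j}/8]^{3}$ meets $I_{Q}$. For each of them define a center $c\in\R^{n}$ by
\[
\Pi(c-x_{Q})=y-y_{Q}-\sigma(b+\tau e),
\]
the last $n-3$ coordinates of $c-x_{Q}$ being the point labeled by $k$ modulo $K$. Two centers with the same label are at least $K\rho_{j}/4\geq3\sigma$ apart, and two centers with different labels are also at least $3\sigma$ apart. So the balls $D(c,\sigma)$ are disjoint, and for small $\tau$ they lie in $Q$. On $B(c,\sigma)$ put
\[
\widetilde{f}_{j}(x):=f_{j-1}(c)+\sigma g_{\tau}\Big(\frac{x-c}{\sigma}\Big),\qquad f_{j}(x):=f_{j-1}(c)+\sigma g_{\tau,\delta}\Big(\frac{x-c}{\sigma}\Big),
\]
and leave both maps unchanged outside all these balls. Let $\mathcal{Q}_{j}$ consist of the balls $Q'=B(c+\sigma\tau x_{0},\rho_{j})$. By Lemma \ref{gadget} (i), $y_{Q'}=y$. Thus the cubes attached to the balls $Q'\subset Q$ cover $I_{Q}$. Put $b_{Q'}:=y_{Q'}-\sigma\tau e$.

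It remains to fix $\tau=\tau_{j}$ and $\delta=\delta_{j}$; we write $\sigma=\sigma_{j}$. Since $\tau\sigma=(c_{1}\rho)^{-(n-3)/3}\sigma^{n/3}$, we can take $\tau_{j}$ so small that
\begin{equation}\label{choice}
\sigma_{j}\leq2^{-j},\qquad2|e|\tau_{j}\sigma_{j}\leq\sigma_{j}^{n/3-1/j}.
\end{equation}
Then we take $\delta_{j}$ so small that the balls $H_{Q'}:=B(b_{Q'},3L\delta_{j}\sigma_{j})$, $Q'\in\mathcal{Q}_{j}$, have total volume at most $2^{-j-1}$ times that of $I$. Let $S$ be what remains of $I$ after removing these balls at all stages. It is compact and has positive measure.

\emph{Step 2: the error bound.} All the maps are $L$-Lipschitz, and they converge uniformly to maps $f$ and $\widetilde{f}$. Near each point, $\widetilde{f}_{j}$ is a translated and rescaled copy of $\Pi$ or of some $g_{\tau}$. So it satisfies (\ref{global}), with $\kappa$ independent of $j$. By compactness, so does $\widetilde{f}$.

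Let $y\in S$. If $f(x)\neq\widetilde{f}(x)$, then by Lemma \ref{gadget} (i), (iv) both values lie in one ball $D(b_{Q},L\delta_{j}\sigma_{j})$ with $Q\in\mathcal{Q}_{j}$. As $y\notin H_{Q}$, neither equals $y$, and $|f(x)-\widetilde{f}(x)|\leq|f(x)-y|$. Hence $f^{-1}(y)=\widetilde{f}^{-1}(y)$, and
\[
d(x,f^{-1}(y))\leq\kappa|\widetilde{f}(x)-y|\leq2\kappa|f(x)-y|\quad\text{for all }x.
\]

\emph{Step 3: the omitted values.} Let $Q\in\mathcal{Q}_{j}$, $j\geq1$, come from the center $c$. Within $B(c,\sigma_{j})$, all later changes take place inside $Q$. In particular $f=f_{j}$ on the boundary of $Q$, so
\begin{equation}\label{inside}
|f(x)-y_{Q}|\leq(L+1)\rho_{j}<|e|\tau_{j}\sigma_{j}=|b_{Q}-y_{Q}|\quad\text{for }x\in Q.
\end{equation}
Together with Lemma \ref{gadget} (iii), this shows that $f$ omits $b_{Q}$ on $B(c,r_{0}\sigma_{j}/2)$. Also, $Q\subset B(c,r_{0}\sigma_{j}/4)$.

For $y\in S$ there are nested balls $Q_{j}\in\mathcal{Q}_{j}$ with $y\in I_{Q_{j}}$. They shrink to a point $\overline{x}$ lying in all of them, and $f(\overline{x})=y$ by (\ref{inside}). By (\ref{choice}) and (\ref{inside}),
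\[
|b_{Q_{j}}-y|\leq\sigma_{j}^{n/3-1/j},\qquad d(\overline{x},f^{-1}(b_{Q_{j}}))\geq r_{0}\sigma_{j}/4.
\]
This excludes hemiregularity at $\overline{x}$ of every order $\gamma>3/n$.\hfill$\square$

\subsection{Applications to variational systems}

The subregularity theorem for solution mappings in \cite[Subsection 3.3]{ADS} contains a single around-point hypothesis, the metric regularity of a partial mapping $F(\overline{x},\cdot)$ around $(\overline{p},\overline{y})$. An example there shows that subregularity cannot replace it in general. By Theorem \ref{cat}, if the parameter space is separable and this mapping has closed graph, the replacement is valid, with the same estimate, for all $\overline{y}$ outside a meager set depending only on $F(\overline{x},\cdot)$.

Theorem \ref{main} applies to systems whose graph has a Lipschitz parametrization by a convex set.

\begin{cor}
Let $f:\R^{k}\times\R^{l}\rightarrow\R^{m}$ be locally Lipschitz. Suppose that $G:\R^{k}\rightrightarrows\R^{m}$ has a closed convex graph, or that $k=m$ and $G$ is maximal monotone. Put $H(x,p):=f(x,p)+G(x)$. For all $y$ outside a $\sigma$-porous set, subregularity of $H$ at a point $((x,p),y)$ implies openness there, and hemiregularity if $m\leq2$. For almost every $y$ it implies hemiregularity of some positive order.
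\end{cor}

\noindent\textbf{Proof.} The map $((x,v),p)\mapsto((x,p),f(x,p)+v)$ is a locally bi-Lipschitz homeomorphism of $\Gr G\times\R^{l}$ onto $\Gr H$. In the convex case its domain has nonempty interior in its affine hull. In the monotone case $(x,v)\mapsto x+v$ is a bi-Lipschitz map of $\Gr G$ onto $\R^{m}$ \cite{Minty}. So in both cases there is a locally bi-Lipschitz homeomorphism $\Theta=(\xi,\varphi):\Omega\rightarrow\Gr H$, where $\Omega$ is a finite-dimensional set as in Theorem \ref{main} and $\varphi$ takes values in $\R^{m}$.

Suppose that $\subreg H(\Theta(\overline{u}))<\kappa$, and put $y:=\varphi(\overline{u})$. For $u$ near $\overline{u}$ there is $\xi'\in H^{-1}(y)$ with $|\xi'-\xi(u)|\leq\kappa|\varphi(u)-y|$. The point $\Theta^{-1}(\xi',y)$ belongs to $\varphi^{-1}(y)$ and is within a constant multiple of $|\varphi(u)-y|$ from $u$. Thus $\varphi$ is subregular at $\overline{u}$. Apply Theorem \ref{main} to $\varphi$. Its conclusions pass to $H$ because $\xi$ is locally Lipschitz.\hfill$\square$

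\section{Applications to optimization}

Let $X,Y$ be Banach spaces, with $X$ separable. Let $K\subset Y$ be a proper closed convex cone with nonempty interior, and $Q\subset\R^{m}$ a closed convex cone. For a continuous $f:X\rightarrow Y$, a locally Lipschitz $g:X\rightarrow\R^{m}$ and $z\in\R^{m}$, consider
\[
(P_{z})\qquad\text{minimize }f(x)\text{ subject to }z\in g(x)+Q.
\]
A feasible point $\overline{x}$ is a weak Pareto minimizer if no feasible $x$ satisfies $f(x)-f(\overline{x})\in-\inte K$. The multiplier rule in \cite[Section 4]{ADS} is obtained under subregularity of the epigraphical mapping, which here is
\[
\mathcal{E}:X\times Q\rightarrow\R^{m},\qquad\mathcal{E}(x,q):=g(x)+q.
\]
We call a feasible point $x$ of $(P_{z})$ \emph{qualified} if $\mathcal{E}$ is subregular at $(x,z-g(x))$. For most $z$ this condition gives more than multipliers.

\begin{thm}
(i) Let $g$ be $C^{1}$. For all $z$ outside countably many Lipschitz hypersurfaces, a feasible point $x$ of $(P_{z})$ is qualified if and only if it satisfies Robinson's condition $z\in\inte\big(g(x)+g'(x)X+Q\big)$.

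(ii) Let $X$ be superreflexive. There is a $\sigma$-porous set $N\subset\R^{m}$, depending only on $g$ and $Q$, with the following property. Suppose that $z\notin N$ and that all feasible points of $(P_{z})$ are qualified. If $z_{k}\rightarrow z$, $x_{k}\rightarrow\overline{x}$ and each $x_{k}$ is a weak Pareto minimizer of $(P_{z_{k}})$, then $\overline{x}$ is a weak Pareto minimizer of $(P_{z})$.
\end{thm}

\noindent\textbf{Proof.} (i) Give $\mathcal{E}$ empty values off $X\times Q$. It is then the sum of a $C^{1}$ map and a multifunction with closed convex graph, so Theorem \ref{smooth} applies. By Proposition \ref{known} (ii), $\mathcal{E}$ is metrically regular around $((x,z-g(x)),z)$ exactly when its linearization is. By the Robinson--Ursescu theorem \cite[Theorem 5B.4]{DR}, this happens exactly when $z$ is interior to the range of the linearization.

(ii) Take $N$ from Theorem \ref{main}, applied to $\mathcal{E}$ on $\Omega:=X\times Q\subset X\times\operatorname{span}Q$. The point $\overline{x}$ is feasible for $(P_{z})$ because $Q$ is closed. Suppose that $f(x)-f(\overline{x})\in-\inte K$ for a feasible $x$. Since $x$ is qualified, $\mathcal{E}$ is open at $(x,z-g(x))$. Hence there are $u_{k}\rightarrow x$ with $u_{k}$ feasible for $(P_{z_{k}})$ for all large $k$. By continuity, $f(u_{k})-f(x_{k})\in-\inte K$ for large $k$, which contradicts the minimality of $x_{k}$.\hfill$\square$

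\end{document}
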